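\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\eps}{\varepsilon}
\newcommand{\rphi}{\check\phi}
\newcommand{\rf}{\check f}
\newcommand{\pred}[1]{\mathbf{1}_{\{#1\}}}
\newcommand{\TV}[1]{\left\Vert #1\right\Vert_{\mathrm{TV}}}

\title{Constructing stationary processes with jointly prescribed mixing rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The dependence between the past and the future of a stationary process is commonly measured by the coefficients $\alpha$, $\beta$, $\rho$, $\phi$ and time-reversed $\phi$. Each of them can decay arbitrarily slowly, and several families of examples control more than one at a time.

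We determine, up to universal constant factors, all the combinations of these five rates that a strongly mixing stationary process can have. The only constraints are monotonicity, simultaneous vanishing, the classical inequalities and the known zero-one laws. For $\beta$ and the two $\phi$ coefficients, admissible sequences in $[0,1)$ that decrease strictly to zero are attained exactly. Strictness cannot be omitted, since no stationary process has $1>\beta(1)=\beta(4)>\beta(5)=0$. Finally, every nonincreasing sequence tending to zero is, up to constants, the $\alpha$- and $\beta$-mixing rate of a binary process.
\end{abstract}

\section{Introduction}
\subsection{Preliminaries}

In this paper a {\em process} is a strictly stationary sequence $X=(X_t)_{t\in\Z}$ with values in a standard Borel space, which may always be taken to be $\mathbb{R}$. For a lag $n\geq1$, let $P_n$ be the joint law of the past $X_{\leq0}$ and the future $X_{\geq n}$, and let $Q_n$ be the product of their laws. With $A$ ranging over past events and $B$ over future events, both of positive probability, put
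\begin{align*}
\alpha(n)&=\sup|\PP(A\cap B)-\PP(A)\PP(B)|, &
\beta(n)&=\TV{P_n-Q_n},\\
\phi(n)&=\sup|\PP(B\mid A)-\PP(B)|, &
\rphi(n)&=\sup|\PP(A\mid B)-\PP(A)|.
\end{align*}
Let $\rho(n)$ be the supremum of the correlations between square-integrable functions of the past and of the future. The process is {\em strongly mixing} if $\alpha(n)\to0$. We refer to Bradley \cite{survey,book} for the general theory.

These coefficients obey the classical inequalities \cite[(1.11)--(1.13)]{survey}
\begin{equation}\label{eq:ineq}
2\alpha\leq\beta\leq\min(\phi,\rphi),
\qquad
4\alpha\leq\rho\leq2\sqrt{\phi\,\rphi}.
\end{equation}
For a strongly mixing process, the zero-one laws of Berbee and Bradley say that each of $\beta,\phi,\rphi$ either tends to $0$ or is identically $1$ (see \cite[Section 4]{survey}). Hence, for such a process, the sequences
$(a,b,r,f,\rf)=(\alpha,\beta,\rho/2,\phi,\rphi)$ have the following properties:
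\begin{itemize}
\item[(P1)] they are nonincreasing with values in $[0,1]$, and at each $n$ either all five vanish or none does;
\item[(P2)] $a_n\leq b_n\leq\min(f_n,\rf_n)$ and $a_n\leq r_n\leq (f_n\rf_n)^{1/2}$ for all $n$;
\item[(P3)] $a_n\to0$, and each of $b,f,\rf$ either tends to $0$ or is identically $1$.
\end{itemize}

The study of which rates actually occur goes back to Volkonski\u{\i} and Rozanov \cite{vr}; its history is told in \cite[Chapter 26]{book}. Kesten and O'Brien \cite{ko} showed that the individual rates are essentially arbitrary. Bradley \cite{identical} constructed processes for which $\alpha,\beta,\rho,\phi$ and the stronger coefficient $\psi$ are all comparable to one given log-convex rate. He also showed that $\alpha$, $\rho$ and the interlaced version of $\rho$ can be prescribed together (\cite[Theorem 26.8]{book}; see \cite{fields} for random fields), and he obtained certain combinations of $\alpha$, $\beta$ and $\rho$ with reversible Markov chains \cite{reversible}. In \cite[Section 4]{survey} he asked about exact values, taking $\phi$ as the test case and noting that the available constructions leave a small error.

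Our starting point is the work of Kontorovich \cite{kont} on the $\eta$-mixing matrix of a finite, not necessarily stationary, random sequence. He listed the evident constraints on that matrix and proved that there are no others, by taking a parallel product of simple measures, one for each row. We ask whether (P1)--(P3) is a complete list in the same sense.

\subsection{Main results}

Up to constant factors, it is. Theorem \ref{thm:main} shows that for any five sequences satisfying (P1)--(P3) there is a single process whose five coefficients lie between $1/16$ and $30$ times their targets, at every lag. No convexity or other regularity is assumed. For example, the rates $n^{-A},n^{-B},n^{-R},n^{-F},n^{-\check F}$ with positive exponents can occur together if and only if
$$A\geq B\geq\max(F,\check F),\qquad A\geq R\geq(F+\check F)/2 .$$

For three of the coefficients the constants can be removed. By Theorem \ref{thm:exact}, any sequences $b,f,\rf$ in $(0,1)$ that decrease strictly to $0$ and satisfy $b\leq\min(f,\rf)$ are exactly the coefficients $\beta,\phi,\rphi$ of a process. This answers Bradley's question for such sequences, for the three coefficients at once. It is natural to expect, as for $\eta$-mixing, that plain monotonicity would do. It does not: for $0<c<1$, no process has the $\beta$-mixing coefficients $c,c,c,c,0,0,\ldots$ (Theorem \ref{thm:plateau}).

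These constructions use uncountable state spaces. If only a common rate for $\alpha$ and $\beta$ is wanted, up to constants, then two states suffice (Theorem \ref{thm:binary}). We also observe that $\psi$ cannot be added freely to the list in Theorem \ref{thm:main} (Proposition \ref{prop:psi}).

The difficulty lies in stationarity. A link between times $0$ and $d$ must be repeated at all times, and then $d-n+1$ of its copies join the past to the future at lag $n$. Weak links of this kind tend to add up to a ramp, and sums of ramps are convex. We need instead a building block whose coefficients are nearly constant up to lag $d$ and vanish afterwards. We obtain it from long parity checks along the residue classes modulo $d$, masked at both ends by random keys. The use of parity checks to hide dependence is old (see, for example, \cite{ow,fields}), and the masking is the one-time pad. Assembling a process from independent blocks is also standard \cite{book,kont}.

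\subsection{Notation}

The total variation distance between probability measures is $\TV{P-Q}=\sup_C|P(C)-Q(C)|$. We use the standard fact that $\phi(n)$ is the essential supremum of the distance between the conditional law of the future given the past and its unconditional law; $\beta(n)$ is the mean of the same distance. At lag $n$, the sites $1,\ldots,n-1$ form the {\em gap}. The indicator of a statement is written $\pred{\cdot}$. As in \cite{kont}, the {\em parallel product} of processes $X^{(1)},X^{(2)},\ldots$ is obtained by running them independently and setting $X_t=(X^{(1)}_t,X^{(2)}_t,\ldots)$.

\section{Constructions and proofs}

We first record how the coefficients behave under parallel products. Say that a process is of {\em singular type} if, for every $n$, the absolutely continuous part of $P_n$ with respect to $Q_n$ has a density $\ell_n\leq1$. Disintegrating $P_n$ over the past $x$ or the future $y$, we then have
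\begin{equation}\label{eq:sing}
1-\beta(n)=\iint\ell_n\,dx\,dy,\quad
1-\phi(n)=\operatorname*{ess\,inf}_x\int\ell_n\,dy,\quad
1-\rphi(n)=\operatorname*{ess\,inf}_y\int\ell_n\,dx,
\end{equation}
where $dx$ and $dy$ stand for the two marginal laws.

\begin{lem}\label{lem:prod}
Let $\kappa$ be a coefficient of a finite or countable parallel product, and let $\kappa_k$ be the same coefficient of its $k$th factor.
\begin{itemize}
\item[(i)] If $\kappa\in\{\alpha,\beta,\phi,\rphi\}$, then $\sup_k\kappa_k(n)\leq\kappa(n)\leq\sum_k\kappa_k(n)$. Moreover, $\rho(n)=\sup_k\rho_k(n)$.
\item[(ii)] If the factors are of singular type, $\kappa\in\{\beta,\phi,\rphi\}$ and $\sum_k\kappa_k(n)<\infty$, then
$$1-\kappa(n)=\prod_k(1-\kappa_k(n)).$$
\end{itemize}
\end{lem}

\begin{proof}
Part (i) is known \cite[Section 5]{survey}; the identity for $\rho$ is due to Cs\'aki and Fischer. For a finite product, the density of the absolutely continuous part is the product of the individual densities, so (ii) follows from (\ref{eq:sing}). By (i), discarding the factors with $k>k_0$ changes $\kappa(n)$ by at most $\sum_{k>k_0}\kappa_k(n)$. This gives the countable case.
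\end{proof}

Here is the main building block.

\begin{lem}\label{lem:parity}
Let $\eps,\tau\in(0,1]$ and $q,\delta\in(0,1)$. Let $d_0,d_1,d_2$ be integers with $0\leq d_0\leq\min(d_1,d_2)$ and $m=\max(d_1,d_2)\geq1$. Put
$$N_{uv}=\max(d_0,\,ud_1,\,vd_2),\qquad u,v\in\{0,1\},$$
and let $U,V$ be independent Bernoulli$(\delta)$ variables. There is a process of singular type such that, for all $n\geq1$,
\begin{align*}
\beta(n)&=\eps q^{n-1}\,\PP(N_{UV}\geq n),\\
\phi(n)&=\eps q^{n-1}\,\PP(N_{1V}\geq n),\\
\rphi(n)&=\eps q^{n-1}\,\PP(N_{U1}\geq n).
\end{align*}
If $d_0=d_1=d_2$, it also satisfies $4\alpha(n)=\rho(n)=\tau\beta(n)$.
\end{lem}

\begin{proof}
{\em Construction.} Let $G=(\Z/2\Z)^\N$ be the group of sequences of binary digits; ``uniform'' refers to Haar measure. Attach to each $t\in\Z$ the following inputs, all independent:
\begin{itemize}
\item a mark $M_t\sim$ Bernoulli$(1-q)$, labels $U_t,V_t\sim$ Bernoulli$(\delta)$, and a switch $S_t\sim$ Bernoulli$(\eps)$;
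\item a uniform letter $Y_t\in G$ and two uniform keys $K_t,L^0_t\in G^m$;
\item a noise $Z_t\in G^m$ whose digits are independent Bernoulli$((1-\tau)/2)$ variables.
\end{itemize}
The coordinates of $G^m$ are numbered $0,\ldots,m-1$. A site $t$ is marked if $M_t=1$.

Let $L_t=L^0_t$, with the following exception. Suppose that $s<t$ are consecutive marked sites, $S_t=1$, and $N=N_{U_sV_t}\geq1$. Then we overwrite the first $N$ coordinates of $L_t$ by
\begin{equation}\label{eq:check}
L_t(c-t)=K_s(c-s)+\sum_{s<i<t,\ i\equiv c}Y_i+Z_t(c-t),
\qquad c\in\Z/N\Z,
\end{equation}
where congruences and coordinates are taken modulo $N$. The process is
$$X_t=(M_t,U_t,V_t,Y_t,K_t,L_t).$$
The rule commutes with the shift, so $X$ is stationary.

{\em The joint law at lag $n$.} From now on, $s$ is the last marked site $\leq0$ and $t$ is the first marked site $\geq n$. Put $U=U_s$, $V=V_t$ and $N=N_{UV}$. Let $R$ be the future $X_{\geq n}$ with the single entry $L_t$ left out. The past is a function of the inputs at sites $\leq0$, and $R$ is a function of those at sites $\geq n$ other than $S_t,Z_t,L^0_t$. Thus the past, $R$, the triple $(S_t,Z_t,L^0_t)$ and the inputs in the gap are independent.

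Given $R$ alone, $L_t$ is uniform, because every overwritten coordinate is masked by its own coordinate of the key at the preceding mark. Therefore $Q_n$ is the law obtained from $P_n$ on replacing $L_t$ by an independent uniform variable.

Let $E$ be the event that the gap has no mark, $S_t=1$ and $N\geq n$. Its conditional probability given the past and $R$ is
$$\theta_{UV}=\eps q^{n-1}\pred{N_{UV}\geq n}.$$
Given the past, $R$ and $E^c$, the key $L_t$ is uniform. To see this, condition also on $S_t$ and on the marks and labels in the gap. If nothing is overwritten, there is nothing to check. If the gap contains a mark, the key at its last mark masks all overwritten coordinates. Otherwise $1\leq N\leq n-1$, so the gap meets every residue class, and each sum in (\ref{eq:check}) contains its own uniform letter from the gap.

On $E$, the classes $c=n,\ldots,N$ miss the gap. For these classes define
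$$A_c=K_s(c-s)+\sum_{s<i\leq0,\ i\equiv c}Y_i,
\qquad
B_c=L_t(c-t)+\sum_{n\leq i<t,\ i\equiv c}Y_i .$$
Then (\ref{eq:check}) reads $B_c=A_c+Z_t(c-t)$. On $E$, the digit $1$ therefore has limiting frequency $(1-\tau)/2$ in $A_N+B_N$. Under $Q_n$ this frequency is $1/2$. Hence
$$P_n=(1-\theta_{UV})\,Q_n+(\text{a measure singular to }Q_n).$$
Since $U$ is a function of the past and $V$ is a function of the future, (\ref{eq:sing}) gives the three formulas.

{\em The coefficients $\alpha$ and $\rho$.} Suppose that $d_0=d_1=d_2\geq n$; at larger lags all coefficients vanish. Now $N$ and $\theta=\beta(n)$ are constants, and $P_n=(1-\theta)Q_n+\theta\pi$, where $\pi$ is the joint law given $E$. In particular, $\pi$ has the same marginals as $P_n$.

Under $\pi$, the vector $A=(A_c)_{c=n}^N$ is a uniformly distributed function of the past, and $B=(B_c)_{c=n}^N$ is $A$ plus independent noise. The future is determined by $B$, $R$ and the remaining coordinates of $L_t$. The last two are jointly independent of the past and $B$, by the masking argument above. Convolution with the noise multiplies each nontrivial character by a positive integer power of $\tau$. Consequently $\|\E_\pi[h\mid X_{\leq0}]\|_2\leq\tau\|h\|_2$ for every centered function $h$ of the future, and so $\rho(n)\leq\tau\theta$.

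On the other hand, the first digits of $A_N$ and $B_N$ have covariance $\tau\theta/4$ under $P_n$. Thus $\alpha(n)\geq\tau\theta/4$, and (\ref{eq:ineq}) forces equality in both bounds.
\end{proof}

The second building block has a negligible $\beta$ coefficient. It supplies the part of $\rho$, $\phi$ and $\rphi$ that comes from rare events.

\begin{lem}\label{lem:call}
Let $e>0$, and let $(x_n)_{n\leq m}$ and $(y_n)_{n\leq m}$ be nonincreasing sequences in $(0,1]$. There is a process whose coefficients vanish for $n>m$ and, for $n\leq m$, satisfy $\beta(n)\leq e$ and
$$\frac{x_n}4\leq\phi(n)\leq2x_n,\qquad
\frac{y_n}4\leq\rphi(n)\leq2y_n,\qquad
\frac{\sqrt{x_ny_n}}3\leq\rho(n)\leq4\sqrt{x_ny_n}.$$
\end{lem}

\begin{proof}
The alphabet consists of a blank $0$, calls $\mathsf c_1,\ldots,\mathsf c_m$ and replies $\mathsf r_1,\ldots,\mathsf r_m$. For a small $\delta>0$, let $(\xi_t)$ be i.i.d.\ with
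$$\PP(\xi_t=\mathsf c_k)=\delta y_k,\qquad
\PP(\xi_t=\mathsf r_k)=\delta x_k,\qquad
p=\PP(\xi_t=0)\geq1-2m\delta.$$
Let $(\omega_t)$ be an independent i.i.d.\ sequence, uniform on $[0,1]$. Put $X_t=\mathsf r_k$ on the event
$$C_{t,k}=\{\xi_{t-k}=\mathsf c_k,\ \ \xi_{t-k+1}=\cdots=\xi_t=0,\ \ \omega_t\leq x_k\}.$$
For fixed $t$ these events are disjoint; if none occurs, put $X_t=\xi_t$. In words, the call $\mathsf c_k$ is answered after $k$ steps with probability $x_k$, unless another symbol intervenes. The past and the future are independent at lags greater than $m$.

Fix $n\leq m$. Let $Y$ be the future $X_{\geq n}$ computed after replacing all $\xi_t$, $t\leq0$, by blanks. It is independent of $\mathcal A=\sigma(\xi_t,\omega_t:t\leq0)$. Let $E=\{\xi_{1-m}=\cdots=\xi_0=0\}$, so that $\PP(E^c)\leq2m^2\delta$. Only the last nonblank $\xi_t$ with $t\leq0$ can affect the future, and only if it is a call $\mathsf c_k$ with $k\geq n$. Hence
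$$\PP(X_{\geq n}\neq Y\mid\mathcal A)\leq x_n\mathbf 1_{E^c}.$$
It follows that $\phi(n)\leq2x_n$ and $\beta(n)\leq4m^2\delta$. The latter is at most $e$ for small $\delta$.

To bound $\rphi$, note that $\{X_{\geq n}\neq Y\}$ is the union of the events $C_{t,k}$ with $n\leq t\leq k\leq m$. Compare them with the disjoint events
$$C'_{t,k}=\{\xi_1=\cdots=\xi_{t-1}=0,\ \xi_t=\mathsf r_k\}.$$
The law of $X_{\geq n}$ given $C_{t,k}$ equals the law of $Y$ given $C'_{t,k}$: both consist of blanks before $t$, the reply $\mathsf r_k$ at $t$, and a fresh start afterwards. Also,
$$\PP(C_{t,k})=\delta x_ky_kp^k\leq y_n\,\delta x_kp^{t-1}=y_n\PP(C'_{t,k}).$$
Summing, we get $\PP(X_{\geq n}\in B)\leq(1+y_n)\PP(Y\in B)$ for every measurable $B$. So for $A\in\mathcal A$,
$$\PP(A,\ X_{\geq n}\in B)\geq\PP(A\cap E)\,\PP(Y\in B)
\geq\big(\PP(A)-\PP(E^c)-y_n\big)\PP(X_{\geq n}\in B).$$
Applying this to $A$ and $A^c$ gives $\rphi(n)\leq y_n+2m^2\delta\leq2y_n$ for small $\delta$. The upper bound on $\rho(n)$ now follows from (\ref{eq:ineq}).

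Finally, the events $\{X_0=\mathsf c_n\}$ and $\{X_n=\mathsf r_n\}$ have probabilities $\delta y_n$ and at most $2\delta x_n$. Their covariance is at least $\delta x_ny_n(p^m-2\delta)\geq\delta x_ny_n/2$ for small $\delta$. This gives the three lower bounds.
\end{proof}

Together, the two blocks handle any finite range of lags.

\begin{lem}\label{lem:finite}
Let $a,b,r,f,\rf$ be nonincreasing sequences in $(0,1]$, indexed by $1\leq n\leq m$ and satisfying (P2). There is a process whose coefficients $\alpha,\beta,\rho,\phi,\rphi$ vanish for $n>m$ and, for $n\leq m$, lie between $1/16$ and $10$ times $a_n,b_n,r_n,f_n,\rf_n$, respectively.
\end{lem}

\begin{proof}
Fix $q<1$ with $q^m\geq1/2$. Given a nonincreasing sequence $(c_n)_{n\leq m}$ in $(0,1]$ and $\tau\in(0,1]$, define a process $W(c,\tau)$ as follows. For every integer $j\geq0$ with $2^{-j}\leq c_1$, take the process of Lemma \ref{lem:parity} with
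$$\eps=2^{-j},\qquad d_0=d_1=d_2=\max\{n\leq m:c_n\geq2^{-j}\},$$
and form the parallel product. At a lag $n\leq m$, the factors that contribute are those with $2^{-j}\leq c_n$. By Lemma \ref{lem:prod} and (\ref{eq:ineq}), $W(c,\tau)$ satisfies
$$c_n/4\leq\beta(n),\phi(n),\rphi(n)\leq2c_n,
\qquad
\tau c_n/4\leq4\alpha(n)=\rho(n)\leq\tau c_n .$$

Next we choose positive nonincreasing sequences $x\leq f$ and $y\leq\rf$ with $x_ny_n=r_n^2$, working backwards. By (P2) there is a choice at $n=m$. Along the segment from $(x_{n+1},y_{n+1})$ to $(f_n,\rf_n)$, both coordinates are nondecreasing, and their product moves continuously from $r_{n+1}^2\leq r_n^2$ to $f_n\rf_n\geq r_n^2$. Some point of the segment therefore serves as $(x_n,y_n)$.

Put $e=a_m$, and write $T(\cdot,\cdot)$ for the process of Lemma \ref{lem:call} with this $e$. Take the parallel product of
$$W(a,1),\qquad W(b,e),\qquad T(x,y),\qquad T(f,e^2),\qquad T(e^2,\rf),$$
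where $e^2$ denotes a constant sequence. These five factors give, in order, the lower bounds on $\alpha,\beta,\rho,\phi,\rphi$. By Lemma \ref{lem:prod}, (\ref{eq:ineq}) and (P2),
\begin{align*}
\alpha(n)&\leq a_n/4+e/4+3e/2\leq2a_n,\\
\beta(n)&\leq2a_n+2b_n+3e\leq7b_n,\\
\rho(n)&\leq\max(a_n,\,4r_n,\,4e)\leq4r_n,\\
\phi(n)&\leq2a_n+2b_n+2x_n+2f_n+2e^2\leq10f_n,
\end{align*}
and in the same way $\rphi(n)\leq10\rf_n$.
\end{proof}

We can now prove the classification.

\begin{thm}\label{thm:main}
Let $a,b,r,f,\rf$ satisfy (P1), (P2) and (P3). Then there is a strongly mixing process such that
$$\frac{c_n}{16}\leq\kappa(n)\leq30\,c_n\qquad\text{for all }n\geq1$$
whenever $(\kappa,c)$ is one of $(\alpha,a)$, $(\beta,b)$, $(\rho,r)$, $(\phi,f)$, $(\rphi,\rf)$. Conversely, for every strongly mixing process, $(\alpha,\beta,\rho/2,\phi,\rphi)$ satisfies (P1), (P2) and (P3).
\end{thm}

\begin{proof}
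The converse was noted in the introduction. If the sequences are eventually zero, use Lemma \ref{lem:finite}, or an i.i.d.\ process if they are identically zero.

Otherwise they are all positive. Choose $1=m_1<m_2<\cdots$ so that $c_{m_{k+1}}\leq c_{m_k}/2$ for each $c\in\{a,b,f,\rf\}$ that tends to $0$. Let $X^{(k)}$ be given by Lemma \ref{lem:finite} for the five targets
$$c^{(k)}_n=c_{\max(n,m_k)},\qquad1\leq n<m_{k+1},$$
which inherit (P2). Let $X$ be the parallel product of the $X^{(k)}$.

Suppose that $m_k\leq n<m_{k+1}$. The factors before $X^{(k)}$ contribute nothing at lag $n$, and $X^{(k)}$ gives all the lower bounds. The upper bound holds for $\rho$ because $\rho$ is a supremum over the factors, and it is trivial for a target that is identically $1$. In the remaining cases,
$$\kappa(n)\leq10\Big(c_n+\sum_{l>k}c_{m_l}\Big)\leq10\,(c_n+2c_{m_{k+1}})\leq30\,c_n.$$
In particular, $\alpha(n)\to0$.
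\end{proof}

We turn to exact values. This is where the labels in Lemma \ref{lem:parity} are used.

\begin{thm}\label{thm:exact}
Let $b,f,\rf$ be sequences in $[0,1)$ that tend to $0$ and are strictly decreasing as long as they are positive. There is a process with
$$\beta(n)=b_n,\qquad\phi(n)=f_n,\qquad\rphi(n)=\rf_n\qquad\text{for all }n\geq1$$
if and only if $b\leq\min(f,\rf)$ and the three sequences vanish at the same indices.
\end{thm}

\begin{proof}
Necessity is clear. For sufficiency, let $J$ be the set of indices at which the sequences are positive; we may assume that it is nonempty. Define the {\em profile} of a process to be the triple of sequences
$$\big(-\log(1-\beta),\ -\log(1-\phi),\ -\log(1-\rphi)\big).$$
Let $\K$ be the set of triples $T=(B,F,\check F)$ of real sequences that tend to $0$, are positive and strictly decreasing on $J$, vanish off $J$, and satisfy $B\leq\min(F,\check F)$. The desired profile belongs to $\K$. By Lemma \ref{lem:prod}(ii), it suffices to write each $T\in\K$ as a countable sum of profiles of processes from Lemma \ref{lem:parity}. Let $\|T\|$ be the largest entry of $T$. We will find a finite sum $T'$ of such profiles with
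\begin{equation}\label{eq:step}
T-T'\in\K,\qquad\|T-T'\|\leq\tfrac34\|T\|.
\end{equation}
Repeating this step on the remainder then proves the theorem.

Put $H=\|T\|$. For $H/4<z\leq H$, let $d_0(z),d_1(z),d_2(z)$ count the entries of $B,F,\check F$ that are at least $z$. These are step functions with finitely many steps, and $d_0\leq\min(d_1,d_2)$. Entry by entry,
$$T^0:=\tfrac12(T-H/4)_+
=\frac12\int_{H/4}^H\big(\pred{n\leq d_0(z)},\pred{n\leq d_1(z)},\pred{n\leq d_2(z)}\big)\,dz .$$
Thus $T^0$ is a finite sum of terms of the form
\begin{equation}\label{eq:flat}
h\,\big(\pred{n\leq d_0},\pred{n\leq d_1},\pred{n\leq d_2}\big),\qquad h>0,\quad\max(d_1,d_2)\in J.
\end{equation}
The map $z\mapsto z-\frac12(z-H/4)_+$ is strictly increasing and fixes $0$. Hence $T-T^0\in\K$ and $\|T-T^0\|=5H/8$.

Replace each term (\ref{eq:flat}) by the profile from Lemma \ref{lem:parity} with the same $d_0,d_1,d_2$, with $\eps=1-e^{-h}$ and with $\tau=1$. Call the sum $T'$. It differs from $T^0$ only on a fixed finite subset of $J$, and $T'\to T^0$ as $q\to1$ and $\delta\to0$. For suitable $q$ and $\delta$, the norm bound in (\ref{eq:step}) therefore holds. Positivity and strict decrease on $J$ also pass to $T-T'$, as do the strict inequalities $B_n<F_n$ and $B_n<\check F_n$.

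It remains to consider an index with $B_n=F_n$. Then no term (\ref{eq:flat}) has $n$ in the range $d_0<n\leq d_1$. Outside this range, Lemma \ref{lem:parity} gives $\beta(n)=\phi(n)$ exactly, so the equality passes to $T-T'$. The case $B_n=\check F_n$ is symmetric. This proves (\ref{eq:step}).
\end{proof}

Taking $f=\rf=b$, we see that every sequence in $(0,1)$ that decreases strictly to $0$ is the sequence of $\beta$-mixing coefficients of some process. The next result shows that monotonicity alone is not enough.

\begin{thm}\label{thm:plateau}
If a process has $\beta(1)=\beta(4)=c$ and $\beta(5)=0$, then $c=0$ or $c=1$.
\end{thm}

\begin{proof}
Let $P$ be the law of the process on sequence space. For $i<j$, let $\F_{ij}=\sigma(X_{\leq i},X_{\geq j})$. Let $Q_{ij}$ be the measure on $\F_{ij}$ under which these two parts have their usual laws and are independent, and put $D_{ij}=P-Q_{ij}$ on $\F_{ij}$. The measures $Q_{ij}$ are consistent under restriction to a wider gap.

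Let $H_0\in\F_{0,4}$ be the set where the density of $P$ with respect to $P+Q_{0,4}$ on $\F_{0,4}$ is strictly greater than $1/2$. Let $H_t\in\F_{t,t+4}$ be its translates. If $t\leq i<j\leq t+4$, then $D_{ij}(H_t)=c=\beta(j-i)$, which is the largest value that $D_{ij}$ takes. Therefore
\begin{equation}\label{eq:hahn}
D_{ij}\geq0\ \text{ on }H_t,\qquad D_{ij}\leq0\ \text{ off }H_t
\qquad(t\leq i<j\leq t+4).
\end{equation}

Write $x=X_{\leq-1}$, $y=X_{\geq1}$ and $Q=Q_{-1,1}$. Let $u_x$ and $v_y$ be the conditional laws, under $P$, of $X_0$ given $x$ and given $y$. The measures $Q_{0,1}$ and $Q_{-1,0}$ are both defined on the full $\sigma$-field. They are obtained from $Q$ by drawing $X_0$ from $u_x$ and from $v_y$, respectively. Set
$$M=H_{-2}\setminus(H_{-3}\cap H_{-1})\in\F_{-1,1}.$$
By (\ref{eq:hahn}), we have $P=Q_{0,1}=Q_{-1,0}$ on $M$. In particular,
\begin{equation}\label{eq:tie}
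P(M)=Q(M),\qquad u_x=v_y\ \text{ for $Q$-almost every }(x,y)\in M.
\end{equation}

We extend the second assertion from $M$ to all of $H_{-2}$. First, $Q$-almost surely,
\begin{equation}\label{eq:flip}
Q(H_{-3}\mid\F_{-3,2})<1,\qquad Q(H_{-1}\mid\F_{-2,3})<1 .
\end{equation}
Indeed, let $C\in\F_{-3,2}$ be the set where the first conditional probability equals $1$. Since $\beta(5)=0$,
$$Q(C\cap H_{-3})=Q(C)=P(C)\geq P(C\cap H_{-3}).$$
The strict inequality in the definition of $H_{-3}$ forces $Q(C\cap H_{-3})=0$, and so $Q(C)=0$. The second claim in (\ref{eq:flip}) is symmetric.

Now draw $(x,y)$ from $Q$. Obtain $x'$ from $x$ by resampling $X_{-1}$ given $X_{\leq-2}$. Independently, obtain $y'$ from $y$ by resampling $X_1$ given $X_{\geq2}$. Each of $(x,y')$, $(x',y)$ and $(x',y')$ has law $Q$. By (\ref{eq:flip}), for almost every $(x,y)$ there is a positive conditional probability that
$$(x,y')\notin H_{-3}\qquad\text{and}\qquad(x',y)\notin H_{-1}.$$
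The set $H_{-2}$ involves neither resampled coordinate, and $H_{-3}$ does not involve $X_{-1}$. So if this happens and $(x,y)\in H_{-2}$, then all three new pairs lie in $M$, and (\ref{eq:tie}) gives
$$u_x=v_{y'}=u_{x'}=v_y .$$
We conclude that $u_x=v_y$ for $Q$-almost every $(x,y)\in H_{-2}$. The same argument shows that $Q(H_{-2})>0$ implies $Q(M)>0$.

Thus $D_{-1,0}$ and $D_{0,1}$ agree on $H_{-2}$, and by (\ref{eq:hahn}) they have the same positive part $\nu$. One of these signed measures is the shift of the other, so $\nu$ is shift invariant. It has mass $c$ and is dominated by $P$, which is ergodic because $\beta(5)=0$. Hence $\nu=cP$.

Suppose that $c>0$. As $\nu$ is carried by $H_{-2}$, we get $P(H_t)=1$ for all $t$. Then $Q(M)=P(M)=0$, so $Q(H_{-2})=0$ and $c=P(H_{-2})-Q(H_{-2})=1$.
\end{proof}

\begin{rem}
Some ties do occur. Fix $\lambda>1$, and let $(U_t,V_t)$ be i.i.d.\ pairs on the circle $\mathbb{R}/\Z$ whose joint density is $\lambda$ when $v-u$ lies in a fixed arc of length $1/(\lambda+1)$, and $1/\lambda$ otherwise. For $X_t=(U_t,V_{t-2})$, a direct calculation gives $\beta(1)=\beta(2)=(\lambda-1)/(\lambda+1)$ and $\beta(3)=0$. We do not know exactly which sequences with ties are possible.
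\end{rem}

The size of the state space, an issue raised in \cite{kont} for $\eta$-mixing, can be reduced to two if we ask only for the rates of $\alpha$ and $\beta$, and take them equal.

\begin{thm}\label{thm:binary}
Let $b$ be a nonincreasing sequence in $[0,1]$ that tends to $0$. There is a process with values in $\{-1,1\}$ such that
$$b_n/400\leq\alpha(n)\leq\beta(n)\leq b_n\qquad\text{for all }n\geq1.$$
\end{thm}

\begin{proof}
For each integer $j\geq0$ with $2^{-j}\leq b_1$, put $d_j=\max\{n:b_n\geq2^{-j}\}$ and $p_j=2^{-j}/(8d_j)$. At each site $s$ place, all independently, a fair sign $\xi_s$, a fair bit $R_s$ and, for every such $j$, a {\em burst} of level $j$ with probability $p_j$. This burst consists of the $d_j$ arrows
$$t-d_j\longrightarrow t,\qquad s\leq t<s+d_j .$$
Put $X_t=\xi_i$ if exactly one burst has an arrow ending at $t$, this arrow starts at $i$, and $(R_i,R_t)=(0,1)$. Otherwise put $X_t=\xi_t$.

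The past depends only on what was placed at sites $\leq0$. Let $Y$ be the future $X_{\geq n}$ computed after deleting all arrows that start at sites $\leq0$. Every arrow of a burst placed at $s$ starts before $s$. Hence $Y$ depends only on what was placed at sites $\geq1$, and is independent of the past. If $Y\neq X_{\geq n}$, then there is a burst of some level $j$ with $d_j\geq n$ at a site $s\in(-d_j,d_j]$. Therefore
$$\beta(n)\leq2\,\PP(Y\neq X_{\geq n})\leq2\sum_{j:\,2^{-j}\leq b_n}2d_jp_j\leq b_n .$$

For the lower bound, suppose that $b_n>0$. Choose $j$ with $b_n/2<2^{-j}\leq b_n$ and put $d=d_j\geq n$. Given the bursts and the bits, each $X_t$ is one of the signs $\xi_i$. So $\E X_t=0$, and $\E X_0X_d$ is the probability that $X_0$ and $X_d$ use the same index $i$. This happens if $(R_0,R_d)=(0,1)$ and exactly one burst, of level $j$, has an arrow ending at $d$. Since $\sum_ld_lp_l\leq1/4$,
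$$\alpha(n)\geq\frac14\,\E X_0X_d\geq\frac14\cdot\frac14\cdot d_jp_j\cdot\frac34
=\frac3{512}\,2^{-j}\geq\frac{b_n}{400}.$$
\end{proof}

Finally, we explain why our list omits $\psi(n)=\|dP_n/dQ_n-1\|_\infty$, which is taken to be infinite if there is no density. By Theorem \ref{thm:main}, our five coefficients can share any nonincreasing rate that tends to $0$. Once $\psi$ is included, some regularity assumption, such as the one in \cite{identical}, is unavoidable.

\begin{prop}\label{prop:psi}
Let $c_n=1/k!$ for $2^{k-1}\leq n<2^k$, $k\geq1$. There is no process satisfying $\beta(n)\geq c_n/C$ and $\psi(n)\leq Cc_n$ for all $n$, for any finite $C>0$.
\end{prop}

\begin{proof}
Suppose that there is one, and let $I(n)$ be the mutual information between $X_{\leq0}$ and $X_{\geq n}$. Pinsker's inequality and the $\chi^2$ bound on relative entropy give $2\beta(n)^2\leq I(n)\leq\psi(n)^2$. The sequence $I$ is convex, by a standard argument: stationarity and the chain rule give
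$$I(n)-I(n+1)=I(X_0;X_{\geq n}\mid X_{\leq-1}),$$
which is nonincreasing in $n$. For large $k$ our assumptions imply $I(2^k-1)-I(2^k)\geq(C\,k!)^{-2}$. Convexity then gives $I(2^{k-1})\geq2^{k-1}(C\,k!)^{-2}$. For large $k$ this contradicts $I(2^{k-1})\leq(C/k!)^2$.
\end{proof}

\begin{rem}
Two further questions are left open. Does Theorem \ref{thm:main} hold, with other constants, on a finite alphabet? Which values of all five coefficients can be attained simultaneously and exactly?
\end{rem}

\end{document}
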